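# ON THE LIMIT POINTS OF ε-SUBGRADIENT METHODS WITH FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

## Abstract

Section 1 recalls Nurminski's theorem that the averaged ε-subgradient method, with fixed ε and bounded iterates, has at least one ε-optimal limit point. We ask how bad the other limit points can be. Throughout, the function is convex and attains its minimum, and the steps have a divergent sum and become negligible relative to the averaging weights.

Section 2 passes from the method to a differential inclusion and back.

Section 3 shows that if the ε-optimal points lie within distance R of the solution set, then every limit point lies within $Re^{-k}$ of the kε-optimal points, for every k > 0. Examples of growing dimension show that the factor $e^{-k}$ cannot be lowered for any k.

Section 4 treats a fixed dimension d. The worst error of a limit point lies between $(d+0.2984\lfloor d/2\rfloor)\varepsilon$ and $(2d-1)\varepsilon$. Thus the bound dε, valid for separable and quadratic functions, fails already in the plane. The leading coefficient 2 of the upper bound is not exact either.

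## 1. INTRODUCTION

Let f be a finite convex function on $E=\mathbb R^d$ with minimum value $f^*$ and nonempty solution set $X^*$. The set $\partial_\varepsilon f(x)$ consists of the vectors g such that

$$f(y)\ge f(x)+g\cdot(y-x)-\varepsilon\qquad\text{for all }y\in E .$$

Such vectors arise when the inner problem of a minimax problem is solved to accuracy ε. Nurminski [1] proved that $\partial_\varepsilon f$ is locally Lipschitz for ε > 0 (see also [2]) and applied this to the method

$$x^{s+1}=x^s-\rho_sz^s,\qquad z^{s+1}=z^s-\delta_s(z^s-g^s),\qquad g^s\in\partial_\varepsilon f(x^s). \tag{1}$$

We keep ε > 0 fixed and assume that

$$\rho_s>0,\qquad 0<\delta_s\le1,\qquad \sum\rho_s=\infty,\qquad \rho_s/\delta_s\to0 . \tag{2}$$

A sequence generated by (1), (2) is called a *run* if it is bounded or if f is Lipschitz. Put

$$X_\alpha=\{x:f(x)\le f^*+\alpha\},\qquad R=\sup_{x\in X_\varepsilon}\operatorname{dist}(x,X^*).$$

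Theorem 6 of [1] places one limit point in $X_\varepsilon$. We study how much of this conclusion survives for all limit points.

For methods without averaging, Kiwiel [3] and Nedić and Bertsekas [4] bounded the lower limit of the function values. For coercive problems Kiwiel also confined all limit points to a neighbourhood of $X^*$, whose radius is R in our notation. For an L-Lipschitz function this gives the error bound LR. A different model, with additive errors in the subgradient, is studied in [5,6].

The closest techniques come from work on the last iterate of subgradient methods, where the error is caused by the step length. A logarithmic loss was bounded in [7] and shown to be necessary in [8]. Zamani and Glineur [9] found the exact dimension-free rate for a constant step ρ. In dimension d, Beretta, Cesari, Colomboni and Paudice [10] proved that the last value exceeds the best one by at most $d\rho L^2$, and gave examples with error $(d-2)\rho L^2/8$. These errors vanish with the step. The ones studied here persist.

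Our first result (Theorems 1 and 2) is that, for $0<R<\infty$, every limit point $\bar x$ of a run satisfies

$$\operatorname{dist}(\bar x,X_{k\varepsilon})\le Re^{-k}\qquad(k>0),$$

and that no smaller factor is valid in all dimensions. In particular, the exact dimension-free bound on the distance of a limit point from $X_\varepsilon$ is R/e. The upper estimate uses a continuous version of the moving comparison point of [9]. As in [8,9], the examples bring in the coordinates one at a time.

Our second result (Theorems 3 and 4) concerns the supremum $c_d$ of $(f(\bar x)-f^*)/\varepsilon$ over all functions, runs and limit points in dimension d. We show that $c_1=1$, that $c_2>2.2984$, and that

$$1.149<\liminf_{d\to\infty}c_d/d\le\limsup_{d\to\infty}c_d/d<2 .$$

We do not determine $c_d$ for any d ≥ 2.

All the examples work for every choice of parameters (2) and every starting point. Their ε-subgradients are chosen unfavourably and may depend on the history, as (1) permits.

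## 2. WEIGHTED SUMS AND CONTINUOUS TRAJECTORIES

A Lipschitz curve x(t) is an *α-trajectory* if $-x'(t)\in\partial_\alpha f(x(t))$ for almost all t. Write $F(t)=f(x(t))$. At almost every t, for all y,

$$(x(t)-y)\cdot x'(t)\le f(y)+\alpha-F(t). \tag{3}$$

Replacing f by $(f-f^*)/\alpha$ and rescaling time gives α = 1 and $f^*=0$. We call this *normalizing* the trajectory.

**Lemma 1.** *For every run there are a curve x(t) and times $t_s\to\infty$ such that $x(t_s)-x^s\to0$ and, for each α > ε, the curve is an α-trajectory from some time on. If $0<R<\infty$, then*

$$\limsup_{t\to\infty}\operatorname{dist}(x(t),X^*)\le R. \tag{4}$$

Proof: Choose L so that $\|g^s\|\le L$ and f is L-Lipschitz within distance 1 of the convex hull of the iterates. For x, y in that region and $\|w\|\le L$, the definition gives, as in [1],

$$w\in\partial_\alpha f(x)\ \Longrightarrow\ w\in\partial_{\alpha+2L\|x-y\|}f(y). \tag{5}$$

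Let $w^0=g^0$ and $w^{s+1}=(1-\delta_s)w^s+\delta_sg^s$. Let $\alpha_s$ be the least number with $w^s\in\partial_{\alpha_s}f(x^s)$. The $z^s$ are bounded, so (5) yields

$$\alpha_{s+1}\le(1-\delta_s)\alpha_s+\delta_s\varepsilon+2L\rho_s\|z^s\|=(1-\delta_s)\alpha_s+\delta_s(\varepsilon+o(1)).$$

Since (2) implies $\sum\delta_s=\infty$, we get $\limsup\alpha_s\le\varepsilon$.

Next, $z^s-w^s=\pi_s(z^0-g^0)$ with $\pi_s=\prod_{r<s}(1-\delta_r)$. We have $\sum\delta_s\pi_s\le1$, and hence $\sum\rho_s\pi_s<\infty$. The points

$$y^s=x^s-(z^0-g^0)\sum_{r\ge s}\rho_r\pi_r$$

therefore satisfy $y^s-x^s\to0$ and $y^{s+1}=y^s-\rho_sw^s$. Interpolate them linearly at the times $t_s=\sum_{r<s}\rho_r$. Since $\rho_s\to0$, the first assertion follows from (5).

Let $D(t)=\operatorname{dist}(x(t),X^*)$. If D > R, convexity along the segment from x(t) to its projection on $X^*$ gives $F-f^*\ge\varepsilon D/R$. With this projection as y, inequality (3) gives $(D^2/2)'\le\alpha-\varepsilon D/R$. Hence $\limsup D\le R\alpha/\varepsilon$ for every α > ε, which proves (4). ∎

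The examples will have the form

$$f(x)=\max_{u\in U}u\cdot x, \tag{6}$$

where U is compact and convex and has 0 in its interior. Here $X^*=\{0\}$, $f^*=0$, and R is proportional to ε. A vector $u\in U$ belongs to $\partial_\varepsilon f(x)$ whenever $f(x)-u\cdot x\le\varepsilon$.

An *ascent of accuracy α* is a path $\xi(t)=-\int_0^tu$, $0\le t\le T$, where $u:[0,T]\to U$ has bounded variation and

$$f(\xi(t))-u(t)\cdot\xi(t)\le\alpha\qquad\text{for all }t.$$

Its *height* is $f(\xi(T))$.

**Lemma 2.** *Let ξ be an ascent of accuracy α > 0 for the function (6). For any ε > 0, any parameters (2) and any $x^0,z^0$, some bounded run has $(\varepsilon/\alpha)\xi(T)$ as a limit point.*

Proof: Suppose first that α < ε. We show that from any state the method can be brought arbitrarily close to ξ(T).

Begin by supplying exact subgradients. If this went on forever, (4) would apply with every positive ε and give $x^s\to0$. We can therefore reach an index m at which both $\|x^m\|$ and $\gamma=\sup_{s\ge m}\rho_s/\delta_s$ are as small as we wish.

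Now put $t_s=\sum_{m\le r<s}\rho_r$ and supply $g^s=u(t_s)$ while $t_s\le T$. The differences $b^s=z^s-g^s$ satisfy

$$b^{s+1}=(1-\delta_s)b^s+g^s-g^{s+1}.$$

If V is the variation of u, then summing norms gives $\sum_{m\le r<s}\delta_r\|b^r\|\le\|b^m\|+V$. The Riemann sums of u have error at most γV. Consequently

$$\|x^s-\xi(t_s)\|\le\|x^m\|+\gamma(\|b^m\|+2V).$$

The $b^m$ are uniformly bounded, so the right side can be made arbitrarily small. Since α < ε, the supplied vectors are then ε-subgradients at $x^s$, and the last of these iterates is as close to ξ(T) as desired.

In general, $\theta\xi(t/\theta)$ is an ascent of accuracy θα. Carry out the procedure successively for $\theta_n\uparrow\varepsilon/\alpha$, with errors tending to zero. The resulting run has the required limit point, and it is bounded by (4). ∎

## 3. DISTANCE OF LIMIT POINTS FROM THE LEVEL SETS

Define the concave function Φ by $\Phi(z)=z$ for $0\le z\le1$ and $\Phi(z)=1+\ln z$ for $z\ge1$.

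**Theorem 1.** *Let $0<R<\infty$ and let $\bar x$ be a limit point of a run. Every affine function $\ell\le f$, with gradient p, satisfies*

$$\ell(\bar x)-f^*\le\varepsilon\,\Phi(\|p\|R/\varepsilon). \tag{7}$$

*Consequently, for every k > 0,*

$$\operatorname{dist}(\bar x,X_{k\varepsilon})\le Re^{-k}. \tag{8}$$

Proof: Fix α > ε and $R_1>R$. Normalize the curve of Lemma 1, transforming ℓ along with f, so that the gradient of ℓ has norm $\lambda=\|p\|/\alpha$. After discarding an initial piece, we have a 1-trajectory that stays within $R_1$ of $X^*$.

We claim that $\ell(x(t))\le\Phi(\lambda R_1)$ for all large t. If $\lambda R_1\le1$, this holds because $\ell\le0$ on $X^*$.

Otherwise take any time interval of length $T=(R_1^2-\lambda^{-2})/2$ and call it [0,T]. Choose $x^*\in X^*$ within $R_1$ of x(0), and put $r(t)=(R_1^2-2t)^{1/2}$. Define y and a by

$$y'=\frac{x-y}{r^2},\quad y(0)=x^*,\qquad\qquad a'=\frac{F-a}{r^2},\quad a(0)=0 .$$

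Then y(t) is a weighted mean of $x^*$ and the earlier points of the curve, and a(t) is the same mean of their function values. Thus $f(y)\le a$. For $W=a+\|x-y\|^2/(2r^2)$, inequality (3) gives

$$W'=\frac{F-a+(x-y)\cdot x'}{r^2}\le\frac1{r^2}=(-\ln r)' .$$

Since $W(0)\le1/2$ and $r(T)=1/\lambda$, at time T we have

$$\ell(x)\le a+\lambda\|x-y\|\le W+\tfrac12\le1+\ln(\lambda R_1).$$

This proves the claim. Passing to $\bar x$ and letting $\alpha\downarrow\varepsilon$ and $R_1\downarrow R$ gives (7).

Now suppose $\bar x\notin X_{k\varepsilon}$, and let y be its projection on that set. Then $f(y)=f^*+k\varepsilon$. The normal cone to the level set at y is generated by $\partial f(y)$ [11, Corollary 23.7.1], so $\bar x-y$ is a positive multiple of some $p\in\partial f(y)$. Apply (7) to $\ell(x)=f(y)+p\cdot(x-y)$ and use the tangent bound $\Phi(z)\le k+ze^{-k}$. The result is

$$k\varepsilon+\|p\|\,\|\bar x-y\|\le k\varepsilon+\|p\|Re^{-k},$$

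which is (8). ∎

Taking for ℓ a supporting function at $\bar x$, we also obtain

$$f(\bar x)-f^*\le\varepsilon\,\Phi(\|p\|R/\varepsilon)\qquad\text{for all }p\in\partial f(\bar x). \tag{9}$$

For an L-Lipschitz function this replaces the bound LR by $\varepsilon(1+\ln(LR/\varepsilon))$. The next theorem shows that neither (8) nor (9) can be improved uniformly in the dimension.

**Theorem 2.** *Let k > 0, d ≥ 2 and $\Delta>k^2/(3(d-1))$. There is a function (6) on $\mathbb R^d$ with the following property. For any ε > 0, any parameters (2) and any $x^0,z^0$, some bounded run has a limit point $\bar x$ with*

$$\operatorname{dist}(\bar x,X_{k\varepsilon})\ge(1-\Delta)Re^{-k},\qquad f(\bar x)-f^*\ge(1+k-\Delta)\varepsilon ,$$

*and $\|p\|R/\varepsilon=e^k$ for some $p\in\partial f(\bar x)$.*

Proof: Put $Q=e^{2k/(d-1)}$ and $h=1-1/Q$. Let

$$a_1=1,\qquad a_j=\bigl(Q^{j-2}(Q-1)\bigr)^{1/2}\quad(2\le j\le d),\qquad p=(a_1,\dots,a_d).$$

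Then $a_1^2+\dots+a_j^2=Q^{j-1}$, and $\|p\|=e^k$. For large M, let U be the convex hull of the unit ball and the box $\prod_j[-M,a_j]$. We have $f(x)\ge\max\{\|x\|,p\cdot x\}$, with equality on the nonnegative orthant. In particular R = ε.

We build an ascent in d stages. In stage 1 the first coordinate grows from 0 to 1 at speed 1/M. This has accuracy 1 + 1/M. In stage j ≥ 2 the coordinates after the j-th remain zero, while

$$\xi_i'=-a_i\quad(i<j),\qquad \xi_j'=\min\{M,\ 1/\xi_j-a_j\}, \tag{10}$$

with $\xi_j'=M$ at $\xi_j=0$. The stage ends when $a_j\xi_j=h$. The function $u=-\xi'$ takes values in the box and has bounded variation. The duration of stage j is

$$T_j=\int_0^{h/a_j}\max\Bigl\{\frac1M,\frac y{1-a_jy}\Bigr\}dy\ \longrightarrow\ \frac{\ln Q-h}{a_j^2}\qquad(M\to\infty). \tag{11}$$

We first check that the path stays in the orthant. At the end of stage i we have $\xi_i=a_iQ^{1-i}$, and afterwards this coordinate decreases at rate $a_i$. Since $\ln Q-h\le(Q-1)^2/Q$,

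$$\lim_{M\to\infty}\sum_{j=i+1}^dT_j<\frac{(Q-1)^2}{Q}\sum_{j=i+1}^\infty\frac1{Q^{j-2}(Q-1)}=Q^{1-i}.$$

So $\xi_i$ remains positive when M is large.

Next we check the accuracy. In stage j ≥ 2, for large M, we have $\xi_j'\ge a_j/h-a_j=a_j/(Q-1)$. Therefore

$$(p\cdot\xi)'=-Q^{j-2}+a_j\xi_j'\ge0,$$

and $p\cdot\xi\ge1$ after stage 1. By (10),

$$p\cdot\xi-u\cdot\xi=a_j\xi_j+\xi_j\xi_j'\le1 .$$

It follows that $\xi\cdot\xi'\le1-p\cdot\xi\le0$, so $\|\xi\|\le1\le p\cdot\xi$. Thus $f(\xi)=p\cdot\xi$, and these stages have accuracy 1.

Stage j raises f by $h-Q^{j-2}T_j$. Put $z=\ln Q$. By (11), this gain tends to

$$1-\frac z{e^z-1}=1+\frac z2-\frac z2\coth\frac z2\ \ge\ \frac z2-\frac{z^2}{12}.$$

The limiting height is therefore at least $1+k-k^2/(3(d-1))$.

For M large, Lemma 2 gives a limit point with $f(\bar x)=p\cdot\bar x\ge(1+k-\Delta)\varepsilon$, and so $p\in\partial f(\bar x)$. The distance estimate follows because $X_{k\varepsilon}$ lies in the half-space $p\cdot y\le k\varepsilon$. ∎

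## 4. ACCURACY OF LIMIT POINTS IN FIXED DIMENSION

Theorem 4 below gives $c_1\le1$. If $f(x)=\sum_if_i(x_i)$, each coordinate of a run is itself a run for $f_i$, so every limit point is dε-optimal. After a rotation the same holds for convex quadratic functions. This suggests that $c_d=d$, but the suggestion is false. Put

$$\beta=\max_{\sigma>0}\,(1-e^{-\sigma})(1+1/\sigma).$$

The choice σ = 1.8 shows that β > 1.2984.

**Theorem 3.** *For every d,*

$$c_d\ge d+(\beta-1)\lfloor d/2\rfloor .$$

*The right side is approached by bounded runs on piecewise linear functions (6), for any parameters (2) and any $x^0,z^0$.*

Proof: By Lemma 2, it suffices to construct ascents whose accuracies tend to 1 and whose heights tend to the stated number. For d = 1, take $f(x)=|x|$ and move slowly from 0 to 1.

Let d = 2. Fix σ > 0 and put $a=\sqrt\sigma$ and $h=1-e^{-\sigma}$. For large M consider

$$f(x)=\max\{x_1,-Mx_1\}+\max\{ax_2,-Mx_2\}+M^2\max\{0,\ x_2-ax_1\}.$$

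The corresponding set U contains the box $[-M,1]\times[-M,a]$.

First move from the origin to (1,0) at speed 1/M. Then follow

$$\xi_1'=-1,\qquad\xi_2'=\min\{M,\ 1/\xi_2-a\}$$

until the path meets the line $x_2=ax_1$. Up to this moment the path lies in the nonnegative quadrant and $f(\xi)=\xi_1+a\xi_2$. As in Theorem 2, the accuracy is 1 + 1/M.

During the second stage $\xi_2-a\xi_1$ increases strictly. In the limit $M\to\infty$, the integral in (11) shows that $\xi_2=h/a$ is reached after time $(\sigma-h)/\sigma$. At that time $\xi_1=h/\sigma$, so the point is on the line. Hence the meeting point tends to $(h/\sigma,h/a)$, and its function value tends to $h(1+1/\sigma)$.

At this point the gradient (1,a) of the first two terms is parallel to the line, so a slight change of direction carries the path across it. Use $u=(1,a-1/M)$ for a time 1/M. The point moves by O(1/M), while $\xi_2-a\xi_1$ grows from 0 to $M^{-2}$. The last term of f therefore grows from 0 to 1, and

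$$f(\xi)-u\cdot\xi=\xi_2/M+M^2(\xi_2-a\xi_1)\le1+O(1/M).$$

The height tends to $1+h(1+1/\sigma)$, which equals 1 + β for the best σ.

It remains to combine examples. Let ξ and ζ be ascents of accuracy α for $f_1$ and $f_2$, with durations $T_1$ and $T_2$. Consider $f_1(x)+Nf_2(y)$. Follow ξ first, with y = 0. Then follow $y(t)=\zeta(N^2t)/N$, which is an ascent of accuracy α for $Nf_2$ with unchanged height. Meanwhile move x with constant velocity $-u$, where $u\in\partial f_1(\xi(T_1))$.

The second phase lasts $T_2/N^2$. So both the extra error $f_1(x)-u\cdot x$ and the change of $f_1$ tend to zero as $N\to\infty$. In the limit the heights add and the accuracy is unchanged. Combining $\lfloor d/2\rfloor$ planar examples, and one example on the line if d is odd, completes the proof. ∎

For the upper bounds we use the following classical fact [10, Lemma 6]. *Vectors that have pairwise nonpositive inner products, and lie strictly on one side of a hyperplane through the origin, are linearly independent.*

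The idea of applying it to the last visits to successive levels is due to [10], and the first inequality below adapts their argument. The second inequality shows that this argument does not give the exact growth of $c_d$. We have not tried to optimize its constant.

**Theorem 4.** *For every d, with $\eta=4^{-52}$,*

$$c_d\le2d-1\qquad\text{and}\qquad c_d\le2d-\eta\,(d/2-1).$$

Proof: Fix α > ε. Inequality (3), with $y=x^*\in X^*$ and an accuracy between ε and α, shows that the curve of Lemma 1 has $F<f^*+\alpha$ at arbitrarily late times. After normalizing, it therefore suffices to bound F(T) on a 1-trajectory with $f^*=0$ and $F(0)\le1$. We then let $\alpha\downarrow\varepsilon$.

For $1\le\mu<F(T)$, let $T-\tau_\mu$ be the last time before T at which F = μ. Define

$$v_\mu=x(T-\tau_\mu)-x(T),\qquad q_\mu=\frac{\|v_\mu\|^2}{2\tau_\mu},\qquad m_\mu=\frac1{\tau_\mu}\int_{T-\tau_\mu}^T(F-\mu)\,dt\ge0 .$$

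Put also $v_0=x^*-x(T)$. Integrating (3) over $[T-\tau_\mu,T]$ with $y=x(T)+v_\lambda$ gives

$$v_\lambda\cdot v_\mu\le\tau_\mu(\lambda+1-\mu+q_\mu-m_\mu). \tag{12}$$

For λ = μ this reads

$$q_\mu+m_\mu\le1. \tag{13}$$

Hence $v_\lambda\cdot v_\mu\le0$ whenever $\mu\ge\lambda+2$. Moreover, any $p\in\partial f(x(T))$ satisfies $p\cdot v_\lambda\le\lambda-F(T)<0$.

*First inequality.* Suppose F exceeds 2d − 1 somewhere. Since F is locally Lipschitz and $F(0)\le1$, there is a time T with

$$F(T)>2d-1,\qquad F'(T)>0,\qquad g=-x'(T)\in\partial_1f(x(T)).$$

The function $F(t)-p\cdot x(t)$ has a minimum at T, so $p\cdot g=-F'(T)<0$. Also $g\cdot v_\lambda\le\lambda+1-F(T)<0$ for $\lambda\le2d-2$. The d + 1 vectors $v_0,v_2,\dots,v_{2d-2},g$ would thus be linearly independent, which is impossible.

*Second inequality.* Fix any T and put $\lambda_0=0$. While $\lambda_j+2<F(T)$, choose the next level as follows.

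- If some $\mu\in[\lambda_j+1,\lambda_j+2-\eta]$ satisfies $q_\mu-m_\mu\le\mu-\lambda_j-1$, put $\lambda_{j+1}=\mu$.
- Otherwise put $\lambda_{j+1}=\lambda_j+2$, and call the step *long*.

By (12) and (13), the vectors $v_{\lambda_j}$ have pairwise nonpositive inner products. So there are at most d − 1 steps. If n of them are long, then

$$F(T)\le2+(2-\eta)(d-1)+\eta n. \tag{14}$$

We show that $n\le d/2$.

In each long step mark the levels $\mu=\lambda_j+2-4^{-i}$, $i=1,\dots,52$. At such a level $q_\mu-m_\mu>1-4^{-i}$. With (13), this gives

$$q_\mu>\tfrac34,\qquad m_\mu<\tfrac12\,4^{-i}.$$

List all 52n marked levels in increasing order. The successor μ′ of μ satisfies $\mu'-\mu\ge\frac34 4^{-i}$. Since $F\ge\mu'$ on $[T-\tau_{\mu'},T]$, we have $(\mu'-\mu)\tau_{\mu'}\le m_\mu\tau_\mu$. Thus $\tau_{\mu'}\le\frac23\tau_\mu$.

Let G be the Gram matrix of the unit vectors $v_\mu/\|v_\mu\|$ at the marked levels. We have $\|v_\mu\|^2\ge\frac32\tau_\mu$, and (12), (13) give $v_\lambda\cdot v_\mu\le2\tau_\mu$ for λ < μ. Therefore

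$$G_{il}\le\tfrac43\left(\tfrac23\right)^{|i-l|/2}\qquad(i\ne l).$$

Write $G=P-N$, where P and N are the entrywise positive and negative parts. The symmetric matrix P has row sums at most

$$1+\tfrac83\sum_{r\ge1}(2/3)^{r/2}<13,$$

so its operator norm is at most 13. By the Perron–Frobenius theorem, $\|N\|=w\cdot Nw$ for some unit vector w. Since G is positive semidefinite, $w\cdot Nw\le w\cdot Pw\le13$. Hence $\|G\|\le26$, and

$$52n=\operatorname{tr}G\le26\operatorname{rank}G\le26d .$$

So $n\le d/2$, and (14) gives the second inequality. ∎

**Remark.** In the plane, Theorems 3 and 4 give $1+\beta\le c_2\le3$. We do not know whether $c_2=1+\beta$.
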